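# Relay Meshes: Bounded Stencils Make Smooth PDO-Based Spherical CNNs Asymptotically Equivariant at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Spherical CNNs built from partial differential operators (PDOs) lose exact rotation equivariance when they are discretized. The known error bound for PDO-eS²CNNs covers one layer acting on samples of a smooth function. It cannot be iterated, because the next layer differentiates the error.

We ask whether a single discretization with bounded stencils can serve networks of all depths, at every node, and show that it can. We assume smooth inputs, kernels and activations, use parallel transport in hidden layers, and choose the node positions. We construct nested quasi-uniform meshes of spacing $\rho$, with at most 41 nodes per stencil, on which every fixed network has equivariance error $O(\rho^2)$. If nodes may share positions, the original six-neighbor least squares estimator achieves the same order, and five neighbors, the minimum possible, achieve $O(\rho)$. On the quasi-uniform meshes we also treat residual networks of wave and diffusion type with a smooth limiting flow and continuous orientations. Their error is $O(\rho^2)$ uniformly over all depths $L\ge C\rho^{-2}$.

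## Introduction

PDO-eS²CNNs (Shen et al. 2021) process spherical signals with learnable combinations of first and second derivatives. The derivatives are estimated by a least squares fit to the neighbors of each mesh node, so a layer costs about as much as a $3\times3$ convolution. With grid size $\rho$ and $N$ orientations, Shen et al. bound the equivariance error of one layer by $O(\rho)+O(N^{-2})$, assuming that its input is sampled from a smooth function.

However, hidden features need not satisfy this assumption uniformly in $\rho$. Consider a line grid whose spacing jumps from $\rho$ to $2\rho$ at one node. The three-point second difference of $x^3$ is exact except at that node, where the error is $2\rho$. A second application returns $-2/\rho$ there instead of $0$. Thus accurate layers can compose to a divergent network.

On a smoothly deformed planar lattice, the error is itself smooth and can be differentiated safely. The sphere carries no such lattice, by the hairy ball theorem. Polyhedral meshes have singular vertices, and ordinary overlapping grids use interpolation weights that oscillate from node to node. One can enlarge the stencil as the depth grows. One can also run independent overlapping grids and discard a boundary ring after each layer, which exhausts the overlap after $O(1/\rho)$ layers. This leads to our question.

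*Is there one discretization of the sphere, with bounded stencils and no discarded nodes, on which PDO networks of every depth are asymptotically equivariant?*

We show that there is. We cover the sphere with lattice patches, each of which is continued across every boundary point by another patch with the same lattice. The continuation need not be unique or reciprocal, and this removes the topological obstruction.

For smooth inputs, kernels and activations, and with transported frames in hidden layers, our contributions are as follows:

- With nodes allowed to share positions, the six-neighbor least squares estimator gives error $O(\rho^2)$ for every fixed network. Five neighbors give $O(\rho)$, and four cannot converge (Theorem 2).
- On explicit nested quasi-uniform meshes, 41-node stencils give error $O(\rho^2)$ for every fixed network (Theorem 3). In both schemes, the orientation error decays faster than any power of $N$.
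- For residual networks of wave and diffusion type with a smooth limiting flow and continuous orientations, the second bound holds uniformly over depths $L\ge C\rho^{-2}$ (Theorem 4).

Related Work and Prior Knowledge give the background. Relay Atlases presents the geometric construction, and Implementation gives the schemes and their error bounds. All proofs are in the Supplementary Material.

| Notation | Meaning |
|---|---|
| $\mathcal S^2$, $n$, $Z(\gamma)$ | The sphere, its north pole, and a rotation about $n$ |
| $R$, $P_R=Rn$ | A frame in $SO(3)$ and its base point |
| $(U_i,\kappa_i,\omega^i)$ | Domain, chart and stencil weights of sheet $i$ |
| $\partial^\alpha$, $D^\alpha$ | A derivative and its estimate on one sheet |
| $M$, $E$ | Transfer and blending between sheets |
| $T$, $\widetilde T$, $\mathcal E$ | A network, its discretization, and the equivariance error |

Table 1: Main notation.

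## Related Work

Shen et al. (2020) obtain second-order equivariance for PDO layers on the planar grid. Liu-Schiaffini et al. (2024) compose differential layers on regular grids, and use integral kernels on the sphere. DeepSphere (Defferrard et al. 2020) improves equivariance by increasing the number of neighbors. Multi-layer consistency is known in mean square or Sobolev norms for Laplacian-based surface networks (Kostrikov et al. 2018) and for bounded spectral filters (Cheng 2026; Tandon et al. 2026). By contrast, we prove pointwise bounds for compositions of unbounded operators with fixed stencils.

Overlapping grids are classical (Chesshire and Henshaw 1990; Kageyama and Sato 2004). Beale (2020) uses the three coordinate projections, coupled by interpolation, and our six main sheets are modifications of these charts. The closest construction we know is that of Purser and Rančić (2011), with smooth blending developed by Purser (2020). Their grids continue smoothly except at small overlaps, which are bounded by weak branch singularities and on which the solutions are reconciled. Our charts have no singularities, and each transfer has constant interpolation weights.

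We also borrow several ideas. Non-unique continuation is familiar from branched manifolds (Williams 1974). Integer affine charts on polytopes, with defects on the edges, occur in Haase and Zharkov (2002). Combining smooth errors with linear stability goes back to Strang (1964), and the reading of residual networks as wave or diffusion equations follows Ruthotto and Haber (2020).

## Prior Knowledge

### Equivariant Differential Operators

We regard $R\in SO(3)$ as the tangent frame $(Re_1,Re_2)$ at $P_R$. For $x\in\mathbb R^2$ with $|x|<1$, let $G(x)$ be the rotation about a horizontal axis that takes $n$ to $(x,\sqrt{1-|x|^2})$. Then $RG(x)$ is the parallel transport of $R$ to the point with chart coordinates $x$. For a multichannel feature $F$ on $SO(3)$, put

$$\partial^\alpha F(R)=\partial_x^\alpha F(RG(x))\big|_{x=0},\qquad (w*F)(R)=\int_0^{2\pi}w(\gamma)F(RZ(\gamma))\,d\gamma. \tag{1}$$

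Kernels $w$ are always smooth, periodic and real matrix-valued. A *layer* is

$$\Phi[F]=\sum_{|\alpha|\le2}\partial^\alpha[w_\alpha*F].$$

An input $s$ on $\mathcal S^2$ is identified with $R\mapsto s(P_R)$. On inputs, $\Phi$ is the layer $\Psi$ of Shen et al. (2021).

For hidden features, those authors differentiate with the third Euler angle $\gamma$ held fixed. This differs from (1) by terms involving $\cot\beta\,\partial/\partial\gamma$, where $\beta$ is the colatitude. These terms are singular at the poles and do not commute with all rotations. We therefore transport frames, as gauge equivariant networks do (Cohen et al. 2019; de Haan et al. 2021).

A *network* $T$ is a finite composition of layers and smooth pointwise maps of the channels, with shortcuts allowed. Its depth is its number of layers. Since (1) uses only right multiplication, $T$ commutes with the action $\pi_{\widetilde R}[F](R)=F(\widetilde R^{-1}R)$.

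### Equivariance Error

A discrete feature assigns to each node a function on the circle of frames at its position. A discretization $\widetilde T$ samples the input at the nodes and replaces the derivatives by estimates. We set

$$\mathcal E=\sup_{\widetilde R\in SO(3)}\ \sup_R\ \left|\widetilde T[\pi_{\widetilde R}s](R)-\pi_{\widetilde R}[T[s]](R)\right|,$$

where $R$ runs over the frames of **all** nodes. If $R$ and $\widetilde R^{-1}R$ are both node frames, then the two discrete outputs $\widetilde T[\pi_{\widetilde R}s](R)$ and $\widetilde T[s](\widetilde R^{-1}R)$ differ by at most $2\mathcal E$.

## Relay Atlases

### Sheets and Links

A *sheet* $(U,\kappa,\omega)$ consists of:

- an open disc $U\subset\mathcal S^2$ with smooth boundary;
- a smooth chart $\kappa$ defined on a neighborhood of $\overline U$;
- smooth weights $\omega_v\ge0$ on that neighborhood, indexed by steps $v\in\mathbb Z^2\setminus\{0\}$, of which only finitely many are nonzero.

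At each point we require *unisolvence*: no nonzero polynomial of degree at most two vanishes at $0$ and at all steps of positive weight. The sheet is *symmetric* if $\omega_{-v}=\omega_v$.

Sheets $i$ and $j$ are *linked* on an open set if, on that set,

$$\kappa_j=A\kappa_i+t,\qquad \omega^j_{Av}=\omega^i_v, \tag{2}$$

for a constant $A\in GL_2(\mathbb Z)$ and a constant vector $t$ with dyadic rational entries.

A *relay atlas* is a finite family of sheets covering $\mathcal S^2$ such that every $P\in\partial U_i$ lies in some $U_j$, with $i$ and $j$ linked near $P$.

### Existence

We cannot require (2) on all overlaps. Since the sphere is simply connected, a chart would then continue to a local diffeomorphism $\mathcal S^2\to\mathbb R^2$, contradicting compactness. The weaker requirement can be met.

**Theorem 1**

*(a) For any constant unisolvent weights, there is a relay atlas whose sheets all carry these weights and whose links all have $A=I$.*

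*(b) There is a relay atlas of 30 symmetric sheets with steps in $\{-1,0,1\}^2$, divided into types $0,1,2,3$, with the following property. If two distinct sheets have intersecting closures, then their types differ, and some smooth function on $\mathcal S^2$ is a coordinate of both.*

The shared coordinate in (b) will keep the nodes of different sheets apart.

## Implementation

### Relay Meshes

Throughout, $\rho$ is a sufficiently small power of $1/2$. The nodes are the pairs $(i,P)$ with

$$P\in U_i,\qquad \kappa_i(P)\in o_i+\rho\mathbb Z^2.$$

The *direct scheme* uses atlas (a) with $o_i=0$. Its nodes may coincide or be arbitrarily close. The *blended scheme* uses atlas (b), with $o_i=(a/5,a/5)$ for a sheet of type $a$. Both meshes have $O(\rho^{-2})$ nodes and are nested under halving of $\rho$.

### Estimation of Partial Derivatives

On a sheet, for $z\in\mathbb R^2$, let $S_zR$ be the transport of $R$ along the short geodesic to $\kappa^{-1}(\kappa(P_R)+\rho z)$. Write $S_vR=RG(x_v)$. For $1\le|\alpha|\le2$, define $D^\alpha F(R)$ as the coefficients $d_\alpha$ minimizing

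$$\sum_v\omega_v(P_R)\Big|F(S_vR)-F(R)-\sum_{1\le|\alpha|\le2}d_\alpha\frac{x_v^\alpha}{\alpha!}\Big|^2. \tag{3}$$

With unit weights, this is the least squares fit of Shen et al. (2021). Linked sheets define the same operator $D^\alpha$ inside the link. It remains to treat the sheet boundaries.

**Direct scheme.** The neighbor of $(i,P)$ in direction $v$ has position $Q=\kappa_i^{-1}(\kappa_i(P)+\rho v)$. If $Q\in U_i$, we use the node $(i,Q)$. Otherwise we use $(j,Q)$, where $U_j$ contains the $\varepsilon$-ball about $Q$ and $i,j$ are linked on that ball. By compactness, one $\varepsilon>0$ and finitely many links suffice. Their translations lie in $\rho\mathbb Z^2$ for small $\rho$, so $(j,Q)$ is a node. We then apply (3) unchanged.

**Blended scheme.** Cover each circle $\partial U_i$ by finitely many open sets $W_k$, at most two of which meet at any point. Choose them so that $\overline W_k\subset U_{j(k)}$ and $i,j(k)$ are linked near $\overline W_k$. Then fix the following cutoffs, in this order and independently of $\rho$:

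- $\theta_k\in C_c^\infty(W_k)$, with $\sum_k\theta_k=1$ near $\partial U_i$;
- $\zeta_j\in C_c^\infty(U_j)$, equal to $1$ on every $W_k$, of any sheet, with $j(k)=j$;
- $\psi_i\in C_c^\infty(U_i)$, equal to $1$ on $\operatorname{supp}\zeta_i$ and wherever $\sum_k\theta_k\ne1$ in $U_i$.

By (2), all nodes of sheet $i$ in $W_k$ have the *same* position $c_k\in[0,1)^2$ within the lattice cells of sheet $j(k)$. It is determined by

$$Ao_i+t-o_{j(k)}\in\rho(c_k+\mathbb Z^2).$$

Let $\lambda_{k,v}$, $v\in\{0,1\}^2$, be the bilinear interpolation weights at $c_k$. For $F=(F_i)$, define

$$(MF)_i=\sum_k\theta_k\sum_v\lambda_{k,v}\,F_{j(k)}\circ S^{j(k)}_{v-c_k},\qquad E=\psi+(1-\psi)M. \tag{4}$$

We estimate $\partial^\alpha$ by $ED^\alpha$. This evaluates $D^\alpha$ only on $\operatorname{supp}\psi$, where its stencil stays within its sheet. Each estimate reads at most $9+2\cdot16=41$ nodes, all within distance $O(\rho)$.

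### Discretization of $SO(2)$

Each node stores $N$ equally spaced frames, starting from the first coordinate direction of its sheet. These values represent their trigonometric interpolant. Equivalently, we apply trigonometric interpolation $I_N$ after every layer and pointwise map. We write $N=\infty$ for continuous orientations.

### Equivariance Error Analysis

Neither scheme depends on the network. In the next two theorems, $T$ is any network, $s$ is smooth, and $\nu$ is any positive integer. The constant $C$ depends on $T,s,\nu$ and the scheme, but not on $\rho$ or $N$.

**Theorem 2** *For the direct scheme there is $c>0$ such that, if $T$ has depth $L$ and $\rho\le c/L$, then*

$$\mathcal E\le C(\rho^q+N^{-\nu}).$$

*Here $q=2$ for symmetric weights, and $q=1$ otherwise. In particular, unit weights on the six steps $\pm(1,0),\pm(0,1),\pm(1,-1)$ give $q=2$, and omitting $(-1,1)$ gives $q=1$. No linear estimator using a node and at most four neighbors gives $\mathcal E\to0$ for all one-layer networks and smooth inputs.*

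**Theorem 3** *The meshes of the blended scheme are quasi-uniform: their separation and covering radius are both comparable to $\rho$. For all $\rho\le\rho_0$, with $\rho_0$ independent of $T$ and $s$,*

$$\mathcal E\le C(\rho^2+N^{-\nu}).$$

For example, the sparse matrix $\widetilde\Delta=E(D^{(2,0)}+D^{(0,2)})$ satisfies $\widetilde\Delta^Ls=\Delta^Ls+O(\rho^2)$ at every node, for every fixed $L$.

To let the depth grow, we need a stable architecture. Call a first-order layer $w_0*F+\sum_{a=1}^2\partial_a[w_a*F]$ *skew* if, for every tangent vector $\xi$, the operator

$$B(\xi)f(R)=\sum_{a=1}^2\langle\xi,Re_a\rangle\,(w_a*f)(R)$$

is self-adjoint on $L^2$ of the frame circle at the base point of $\xi$. For any convolution $K$ as in (1), the layer $K^*\partial_1K$ is skew. When $K$ projects onto the angular frequencies $0,\pm1$, this layer generates the wave equation, and its square acts on scalars as $\Delta/2$.

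Let $\Phi_1,\Phi_2$ be skew and let $\Phi_0$ have order zero, with kernels depending smoothly on $t\in[0,1]$. Let $\sigma$ be a smooth pointwise map. Consider $L$ residual blocks

$$F^{l+1}=F^l+\frac1L\Big(\Phi_1[F^l]+\Phi_2[\Phi_2[F^l]]+\sigma(\Phi_0[F^l])\Big),\qquad t=l/L, \tag{5}$$

placed between fixed networks $T_{\rm in}$ and $T_{\rm out}$.

**Theorem 4** *Suppose that $s$ is smooth and that*

$$\partial_tF=\Phi_1[F]+\Phi_2[\Phi_2[F]]+\sigma(\Phi_0[F]),\qquad F(0)=T_{\rm in}[s],$$

*has a smooth solution on $[0,1]\times SO(3)$. Discretize the residual network by the blended scheme with $N=\infty$, and measure $\mathcal E$ against $T[s]=T_{\rm out}[F(1)]$. There are $\rho_1,C_0,C>0$, independent of $L$ and $\rho$, such that*

$$\mathcal E\le C\rho^2\qquad\text{whenever }\rho\le\rho_1\text{ and }L\ge C_0\rho^{-2}.$$

The restriction on $L$ is the usual step size condition for explicit diffusion. These depths are far beyond the $O(1/\rho)$ layers available by discarding boundary nodes.

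## Conclusions

In this work, we showed that the topology of the sphere does not force stencils to grow with depth. Errors of low order are harmless as long as they remain smooth along every lattice on which they are differentiated, and relay atlases provide such lattices everywhere.

The results require smooth activations and inputs sampled at the relay nodes. They do not cover ReLU, upsampling layers or the icosahedral mesh, and we have not measured the constants experimentally.

## Supplementary Material

### Proof of Theorem 1(a)

We use the disc theorem: two orientation-preserving smooth embeddings of a closed disc into a connected open subset of $\mathbb R^2$ differ by a compactly supported diffeomorphism of that subset (Palais 1960; Hirsch 1976, Chapter 8, Theorem 3.1).

Write $P=(p_1,p_2,p_3)$. Take the caps $U_\pm=\{\pm p_3>-1/2\}$ with consistently oriented stereographic charts $\kappa_\pm$.

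Let $P\in\partial U_+\subset U_-$, and choose a dyadic $t$ with $\kappa_+(P)+t\in\kappa_-(U_-)$. Apply the disc theorem to $\kappa_-$ and $\kappa_++t$ on a small disc about $P$, and compose $\kappa_-$ with the resulting diffeomorphism. This gives a chart on $U_-$ that equals $\kappa_++t$ near $P$ and equals $\kappa_-$ near $\partial U_-$.

Finitely many such charts serve all of $\partial U_+$. Repeat the construction with the signs exchanged. Every chart on $U_\pm$ equals $\kappa_\pm$ near its boundary, so each of its boundary points is served by a chart on the other cap. ∎

### Proof of Theorem 1(b)

Fix a small $\delta>0$. Choose smooth odd functions $g,\eta$ with $g'>0$ and $|\eta|\le1$, such that $g(p)=p^2$ and $\eta(p)=1$ for $p\ge\delta$. Put $u_a=g(p_a)$ and $\eta_a=\eta(p_a)$.

A function $m$ with values in $[-1,1]$ specifies weights as follows. The four axial steps have weight $1$, and the diagonal steps have weight $(1-mv_1v_2)/2$. These weights are symmetric. They are unisolvent because some diagonal weight is positive. Exchanging the coordinates preserves $m$, and reversing one coordinate changes its sign.

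**Main sheets.** For each $a\in\{1,2,3\}$ and each sign, with $b<c$ the other two indices, take the sheet of type $a$

$$U=\{\pm p_a>1/2\},\qquad\kappa=(u_b,u_c),\qquad m=\eta_b\eta_c.$$

These six sheets cover the sphere because $\max_a|p_a|\ge1/\sqrt3$.

On each component of $\{\min_a|p_a|>\delta\}$, the signs are constant and $|u_1|+|u_2|+|u_3|=1$. Hence the main charts defined there differ by integer affine maps. In each chart exactly six steps have nonzero weight. They have weight $1$, and they change $(|u_1|,|u_2|,|u_3|)$ by the six vectors $e_a-e_b$. So the main sheets are linked on these components.

A boundary point of $\{p_3>1/2\}$ satisfies $p_1^2+p_2^2=3/4$, and therefore lies inside another main sheet. It is served unless $|p_1|\le\delta$ or $|p_2|\le\delta$. Thus four short arcs remain on each main boundary.

**Bridges.** Consider the arc $p_3=1/2$, $|p_2|\le\delta$, $p_1>0$. Let $\ell^2=p_2^2+(p_3-1/2)^2$ and $\chi=\chi_0(\ell/\delta)$. Here $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Add the sheet of type $0$

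$$U=\{p_1>0,\ \ell<4\delta\},\qquad\kappa=(u_2,\ u_3+\chi p_2^2),\qquad m=(1-2\chi)\eta_2.$$

In the coordinates $(p_2,p_3)$, the first component of $\kappa$ depends only on $p_2$ and has positive derivative. The second has $p_3$-derivative $2p_3+O(\delta)>0$. So $\kappa$ is a chart on $\{\ell<5\delta\}$.

Where $\ell<2\delta$, we have $\kappa=(u_2,1-u_1)$ and $m=-\eta_2$. This links $\{p_3>1/2\}$ to the bridge along the whole arc. Where $\ell>3\delta$, we have $\kappa=(u_2,u_3)$ and $m=\eta_2$. This links the bridge, along its whole boundary, to $\{p_1>1/2\}$.

Signed permutations of the coordinates give the other 23 bridges. We choose each permutation so that the first chart coordinate is some $u_b$, with positive sign.

**Shared coordinates.** Opposite main sheets have disjoint closures, and main sheets of types $a\ne b$ share $u_c$. For small $\delta$, the bridges have disjoint closures. The closure of the bridge above meets only the closures of $\{p_1>1/2\}$ and $\{p_3>1/2\}$, and it shares $u_2$ with both. The other bridges follow by symmetry. ∎

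### Smoothness of the Error

For $V\subset\mathcal S^2$, the norm $C^r(V)$ is taken over all frames based in $V$.

**Lemma 1** *Let $V,V'$ be compact subsets of the chart domain of a sheet, with $V$ in the interior of $V'$. If $\rho$ is below a small multiple of the distance from $V$ to the complement of $V'$, then for all $r$,*

$$\|D^\alpha F-\partial^\alpha F\|_{C^r(V)}\le C_r\rho^q\|F\|_{C^{r+4}(V')},$$

*where $q=2$ for a symmetric sheet and $q=1$ otherwise.*

*Proof.* The vector $x_v$ is smooth in $(R,\rho)$ and vanishes at $\rho=0$. Thus $x_v=\rho y_v$, where $y_v$ is smooth and $y_v(R,0)=J(R)v$ with $J(R)$ invertible. In the unknowns $\rho^{|\alpha|}d_\alpha$, the normal matrix of (3) is smooth, and it is invertible at $\rho=0$ by unisolvence. Hence

$$D^\alpha F=\rho^{-|\alpha|}\sum_v\mu_{\alpha,v}(R,\rho)\,(F\circ S_v-F), \tag{6}$$

with $\mu_{\alpha,v}$ smooth up to $\rho=0$.

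Expand $F(RG(x))$ to third order, with integral remainder $\sum_{|\beta|=4}f_\beta(R,x)x^\beta$. The fit reproduces the linear and quadratic terms, so

$$D^\alpha F-\partial^\alpha F=\rho^{3-|\alpha|}\sum_{|\beta|=3}\frac{\partial^\beta F}{\beta!}\sum_v\mu_{\alpha,v}y_v^\beta+\rho^{4-|\alpha|}\sum_{|\beta|=4}\sum_v\mu_{\alpha,v}y_v^\beta f_\beta(R,\rho y_v).$$

Both double sums are bounded in $C^r(V)$ by $C_r\|F\|_{C^{r+4}(V')}$. This gives $q=1$, and gives $q=2$ when $|\alpha|=1$.

For a symmetric sheet at $\rho=0$, the points $y_v$ and their weights are invariant under $y\mapsto-y$. The fit to an odd function is then odd. So for $|\alpha|=2$ and $|\beta|=3$, the smooth function $\sum_v\mu_{\alpha,v}y_v^\beta$ vanishes at $\rho=0$ and is $O(\rho)$ in $C^r$. ∎

Write $\widetilde F\approx F$ on $V$ if $\|\widetilde F-F\|_{C^r(V)}=O(\rho^q+N^{-\nu})$ for every $r$. Here $F$ ranges over a set bounded in every $C^r$, such as the rotations of a fixed feature.

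**Lemma 2** *The relation $\approx$ is preserved by convolutions and smooth pointwise maps, and by applying $I_N$ to $\widetilde F$. If $\widetilde F\approx F$ on $V'$, then $D^\alpha\widetilde F\approx\partial^\alpha F$ on $V$.*

*Proof.* The functions $\widetilde F$ are bounded in every $C^r$. Convolutions are bounded on $C^r$, and smooth pointwise maps are Lipschitz on its bounded sets.

The operator $I_N$ commutes with chart derivatives. It fixes angular frequencies below $N/2$ and replaces the others by frequencies of no greater modulus. Summing the Fourier tail gives

$$\|I_N\widetilde F-\widetilde F\|_{C^r}\le CN^{-\nu}\|\widetilde F\|_{C^{r+\nu+2}}.$$

For the last claim, write $D^\alpha\widetilde F-\partial^\alpha F=(D^\alpha-\partial^\alpha)\widetilde F+\partial^\alpha(\widetilde F-F)$ and use Lemma 1. ∎

### Proof of Theorem 2

Follow neighbors from $(i,P)$ along steps $v_1,\dots,v_k$ with $k\le L$. If $c$ is small, the path has length less than $\varepsilon$. After a change of sheet, it therefore stays in a ball inside the new sheet, on which the two charts differ by a translation. So it changes sheet at most once, and it ends at

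$$\kappa_i^{-1}\big(\kappa_i(P)+\rho(v_1+\dots+v_k)\big).$$

The fit at a node depends only on its position and those of its neighbors. Translations also preserve the $N$ stored frames. Thus the output at $(i,P)$ equals the output computed entirely in the chart $\kappa_i$, on a neighborhood of $\overline U_i$.

Apply Lemma 2 to that computation, on $L+1$ nested compact neighborhoods of $\overline U_i$ with gaps comparable to $1/L$. This gives $\widetilde T[\pi_{\widetilde R}s]\approx T[\pi_{\widetilde R}s]=\pi_{\widetilde R}[T[s]]$, uniformly in $\widetilde R$.

Finally, suppose a node has at most four neighbors, and let $R$ be one of its frames. Some combination of the five inputs $p_1,p_2,p_1^2,p_1p_2,p_2^2$ with unit coefficient vector vanishes, after rotation by $R$, on the whole stencil. Its five estimates are zero, while the vector of its five derivatives has norm at least $1$. By linearity, one of these five inputs and one of the five layers $\partial^\alpha$ has $\mathcal E\ge1/5$. ∎

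### Proof of Theorem 3

Distinct nodes of one sheet are at least a constant times $\rho$ apart, since its chart is Lipschitz. Sheets with disjoint closures are a fixed distance apart.

Any other two sheets have types $a\ne b$ and a common smooth coordinate. Its values at their nodes differ by an element of $(a-b)/5+\rho\mathbb Z$. As $1/\rho$ is a power of two, $(a-b)/\rho$ is an integer not divisible by $5$. This difference therefore has modulus at least $\rho/5$, which proves separation. Every point lies a fixed distance inside some main sheet, so it is within $O(\rho)$ of a node.

Formulas (3) and (4) make sense for tuples $(F_i)$ of smooth functions on all frames over the sets $\overline U_i$, and they produce such tuples. Their values at nodes depend only on values at nodes. So the discrete network is the restriction of a computation on smooth tuples.

The operator $E$ is bounded from $\bigoplus_iC^r(\operatorname{supp}\psi_i)$ to $\bigoplus_iC^r(\overline U_i)$, uniformly in $\rho$. We have $\sum_v\lambda_{k,v}=1$ and $\sum_v\lambda_{k,v}(v-c_k)=0$, and also $\sum_k\theta_k=1$ wherever $\psi\ne1$. For a globally smooth $F$, Taylor expansion of $F\circ S_z$ in $\rho z$ therefore gives $EF-F=O(\rho^2)$ in every $C^r$.

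Now suppose $\widetilde F_i\approx F$ on every $\overline U_i$. By Lemma 2,

$$ED^\alpha\widetilde F-\partial^\alpha F=E(D^\alpha\widetilde F-\partial^\alpha F)+(E-I)\partial^\alpha F\approx0$$

on the same sets $\overline U_i$. Induction through the network, uniformly over rotated inputs, finishes the proof. The domains do not shrink, so $\rho_0$ is independent of $T$. ∎

### Proof of Theorem 4

We again work with smooth tuples. Let $L^2$ and $H^r$ be the direct sums over the sheets, with Haar measure. We define $H^r$ using the three vector fields $X$ that generate the action $\pi$, which commute with convolutions. All bounds below are uniform in $\rho$ and $t$. We also write $S_z$ for composition with $S_z$.

The discretization of a skew layer is $\widetilde\Phi F=E\Lambda F+w_0*F$, where $\Lambda F=\sum_aD^{e_a}[w_a*F]$ acts on each sheet separately. By (6), $\Lambda$ is a finite sum of terms

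$$\rho^{-1}\mu\,(S_v-I)K, \tag{7}$$

with $\mu$ smooth and $K$ a convolution.

We use four properties of the shifts. They commute with convolutions, they satisfy $S_{-z}=S_z^{-1}$, their Jacobians are $1+O(\rho)$, and their commutators with smooth multipliers are $O(\rho)$ on $L^2$.

**Step 1: Local estimates.**

*(i) For fixed $\varphi\in C_c^\infty(U_i)$, we have $|\langle F,\varphi\Lambda F\rangle|\le C\|F\|^2$.*

The fitted polynomial in (3) rotates with the frame. Hence the gradient coefficients $\mu_{e_a,v}(R,0)$ are the components $\langle\xi_v,Re_a\rangle$ of a smooth tangent field $\xi_v$. Symmetry gives $\xi_{-v}=-\xi_v$, so $\sum_vB(\xi_v)=0$ and

$$\varphi\Lambda=\rho^{-1}\sum_v\varphi B(\xi_v)S_v+O(1).$$

Since $B(\xi_v)$ is self-adjoint, the adjoint of the term indexed by $v$ is

$$\varphi B(\xi_v)S_{-v}+O(\rho)=-\varphi B(\xi_{-v})S_{-v}+O(\rho).$$

Summing over $v$ shows that $\varphi\Lambda$ plus its adjoint is bounded.

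*(ii) The operator $\psi(\Lambda M-M\Lambda)$ is bounded on $L^2$.*

Near $\operatorname{supp}\theta_k$, the linked sheets define the same $\Lambda$. So it suffices to bound the commutator of (7) with $\theta_kS_z$ on one sheet, for $|z|\le2$. Commuting a shift with $\mu$ or $\theta_k$ costs $O(\rho)$, which cancels the factor $\rho^{-1}$.

The remaining term involves $(S_vS_z-S_zS_v)K$. The two shifted frames have the same base point and differ by an angle $O(\rho)$. Since $K$ has a smooth kernel, this operator is also $O(\rho)$ on $L^2$.

*(iii) The operator $\rho E\Lambda$ is bounded on $H^r$, and $[X,E\Lambda]$ is bounded from $H^{r+1}$ to $H^r$.*

The first claim follows from (4) and (7). For the second, the chain rule gives $XS_z=S_z(X+\rho Y)$, where the vector field $Y$ has uniformly bounded derivatives. Integrating along $S_{uv}$, $0\le u\le1$, shows that $\rho^{-1}(S_v-I)$ is bounded from $H^{r+1}$ to $H^r$ near $\operatorname{supp}\psi$. The same then holds for $\Lambda$ and $[X,\Lambda]$.

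Similarly, $[X,E]$ is an operator bounded on $H^r$ plus $\rho$ times an operator bounded from $H^{r+1}$ to $H^r$. The claim follows from $[X,E\Lambda]=[X,E]\Lambda+E[X,\Lambda]$ and the boundedness of $\rho\Lambda$ on $H^{r+1}$.

**Step 2: A global energy.** For small $\rho$, the transfer $M$ reads only points where $\zeta=\psi=1$. So $M=M\zeta=M\psi$, and $ME=M$. Together with $\zeta\psi=\zeta$, this yields

$$(I-M)E=\psi(I-M),\qquad\zeta E=\zeta. \tag{8}$$

Define

$$\langle F,F'\rangle_*=\langle(I-M)F,(I-M)F'\rangle+\langle\zeta F,\zeta F'\rangle.$$

Its norm is uniformly equivalent to the $L^2$ norm, because $M$ is bounded and $F=(I-M)F+M\zeta F$. With $F^\circ=(I-M)F$, identity (8) gives

$$\langle F,E\Lambda F\rangle_*=\langle F^\circ,\psi\Lambda F^\circ\rangle+\langle F^\circ,\psi(\Lambda M-M\Lambda)F\rangle+\langle F,\zeta^2\Lambda F\rangle.$$

By (i) and (ii), this is $O(\|F\|^2)$.

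Let $\langle F,F'\rangle_r$ be the sum of $\langle X^JF,X^JF'\rangle_*$ over all words $X^J$ of length at most $r$. Its norm is uniformly equivalent to that of $H^r$. By (iii), each $[X^J,E\Lambda]$ is bounded from $H^r$ to $L^2$. Hence every skew layer satisfies

$$|\langle F,\widetilde\Phi F\rangle_r|\le C\|F\|_r^2,\qquad\|\widetilde\Phi F\|_r\le C\rho^{-1}\|F\|_r. \tag{9}$$

**Step 3: Stability of a block.** By polarization, (9) says that $\widetilde\Phi_2$ plus its adjoint in $\langle\cdot,\cdot\rangle_r$ is bounded. Therefore

$$\langle F,\widetilde\Phi_2^2F\rangle_r\le-\tfrac12\|\widetilde\Phi_2F\|_r^2+C\|F\|_r^2.$$

Put $\tau=1/L$ and $\Gamma=\widetilde\Phi_1+\widetilde\Phi_2^2$. Expanding the square gives

$$\|F+\tau\Gamma F\|_r^2\le(1+C\tau)\|F\|_r^2-\tau\|\widetilde\Phi_2F\|_r^2+C\tau^2\rho^{-2}\big(\|F\|_r^2+\|\widetilde\Phi_2F\|_r^2\big).$$

Taking $C_0\ge\max(C,1)$, we obtain $\|I+\tau\Gamma\|_r\le1+C'\tau$.

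**Step 4: Convergence.** Fix $r=4L_{\rm out}+2$, where $L_{\rm out}$ is the depth of $T_{\rm out}$. By the proof of Theorem 3, the smooth solution satisfies the discretization of (5) up to a residual $O(\tau^2+\tau\rho^2)=O(\tau\rho^2)$ in $H^r$. The same proof shows that $e^l=\widetilde F^l-F(l\tau)$ satisfies $\|e^0\|_r=O(\rho^2)$.

The frames over $\overline U_i$ form a compact three-dimensional manifold with smooth boundary, and $r\ge2$. So $H^r$ is an algebra, and $\sigma$ acts as a Lipschitz map on its bounded sets. As long as $\|e^l\|_r\le1$, Step 3 gives

$$\|e^{l+1}\|_r\le(1+C\tau)\|e^l\|_r+C\tau\rho^2.$$

For small $\rho$, induction yields $\|e^l\|_r\le C\rho^2$ for all $l\le L$, with $C$ independent of $L$.

Sobolev embedding gives the same bound in $C^{4L_{\rm out}}$. With $N=\infty$, each layer of $T_{\rm out}$ uses four derivatives in Lemma 1, and pointwise maps use none. So the output error is $O(\rho^2)$ in the supremum norm. Rotating the input rotates the smooth solution and preserves all the bounds used, so the estimate is uniform in $\widetilde R$. ∎
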